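\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\search}{\mathtt{search}}

\title{Backward stable solution of the equality constrained indefinite\\ least squares problem with any backward stable linear solver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that any normwise backward stable solver for symmetric linear systems yields a backward stable solver for the equality constrained indefinite least squares (ILSE) problem. This includes the ordinary, the indefinite and the equality constrained least squares problems. Let the linear solver have backward error at most $\eta$, where $\eta$ is small but no less than the dimension times the unit roundoff. Then $\log_2\log_2(\vartheta/\eta)+O(1)$ calls on scaled and shifted augmented systems give a vector that satisfies exactly the normal equations of an ILSE problem at relative distance $O(\eta)$. Here $\vartheta$ depends only on the ratio of the norms of the two right-hand sides. The constants are absolute, no condition number enters, and only working precision is used. There is one exception: if the constraints are inhomogeneous and their matrix is within $O(\eta)$ of losing row rank, the method may return a certificate of this fact instead. We also show that a small backward error for the augmented system, even a componentwise one, is not sufficient by itself. Applications to banded problems, saddle point systems and Krylov methods are given.
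\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times n}$, $b\in\R^m$ and $\Sigma=\diag(I_p,-I_q)$ with $p+q=m$. The indefinite least squares (ILS) problem \cite{BHP1,CGS} asks for a minimizer of $(b-Ax)^\top\Sigma(b-Ax)$. It arises in total least squares \cite{VHV} and in $H^\infty$ estimation \cite{HSK}. Adding $k\ge0$ constraints, with $B\in\R^{k\times n}$ and $d\in\R^k$, gives the problem of Bojanczyk, Higham and Patel \cite{BHP2},
\begin{equation}\label{eq:ilse}
\mbox{ILSE}:\qquad \min_x\,(b-Ax)^\top\Sigma(b-Ax)\quad\mbox{subject to}\quad Bx=d .
\end{equation}
For $q=0$ this is the equality constrained least squares (LSE) problem, and for $q=k=0$ it is ordinary least squares. The solution exists and is unique when
\begin{equation}\label{eq:cond}
\rank(B)=k,\qquad A^\top\Sigma A\ \mbox{ is positive definite on the null space of }B .
\end{equation}
It is then determined by the normal equations
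\begin{equation}\label{eq:normal}
A^\top\Sigma(b-Ax)=B^\top\xi,\qquad Bx=d,
\end{equation}
or, with $s=\Sigma(b-Ax)$ and $\lambda=-\xi$, by the augmented system
\begin{equation}\label{eq:aug}
\begin{bmatrix}0&0&B\\0&\Sigma&A\\B^\top&A^\top&0\end{bmatrix}
\begin{bmatrix}\lambda\\ s\\ x\end{bmatrix}=\begin{bmatrix}d\\ b\\ 0\end{bmatrix}.
\end{equation}

The backward error of a computed vector $y$ is the size of the smallest change in $(A,b,B,d)$ for which $y$ satisfies \eqref{eq:normal}. It has been studied for least squares in \cite{Hallman,LZ,WKS}, for LSE in \cite{CH2}, and for ILSE by Diao and Zhou \cite{DZ}, who derived a linearized estimate of it. A main purpose of such work is to decide which algorithms are stable. Stability results are available for ILS \cite{CGS,Xu}, LSE \cite{CH1} and ILSE \cite{BHP2,MVD}. In particular, the method of Mastronardi and Van Dooren \cite{MVD} solves a nearby ILSE problem exactly. These methods rest on orthogonal factorizations of the data, which in general destroy sparsity. For ordinary least squares there are also backward stable iterations with randomized preconditioners \cite{EMN}.

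A common alternative, especially for sparse problems, is to pass \eqref{eq:aug} to a general linear solver \cite{ADR,ST}. The experiments in \cite{DZ} proceed in this way. The solver then perturbs the zero blocks, and it perturbs the two copies of $A$ and of $B$ differently. Its output need not solve any nearby ILSE problem. This is an instance of the gap between stability and strong stability \cite{Bunch,Sun}. For ordinary least squares, Bj\"orck \cite{B67,B92} introduced a scaling parameter in the augmented system and chose it to improve conditioning and forward error bounds. In that case a lemma of Kie{\l}basi\'nski and Schwetlick, see \cite[Chapter 20]{Higham}, reconciles two different perturbations of $A$, so that successful iterative refinement gives a small backward error. The classical analysis of refinement, however, needs assumptions on conditioning and scaling. With constraints, even a small componentwise backward error for \eqref{eq:aug} is not sufficient, as Example~\ref{ex:gap} shows.

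In this paper we prove that a backward stable linear solver is nevertheless all that is needed. Suppose that the data are normalized as in \eqref{eq:norm} and that the solver has a sufficiently small backward error $\eta\ge(m+n+k)u$, where $u$ is the unit roundoff. Put
\begin{equation}\label{eq:theta}
\vartheta=1+\|b\|_2/\|d\|_2\quad\mbox{if }d\ne0,\qquad \vartheta=1\quad\mbox{if }d=0\mbox{ or }k=0 .
\end{equation}
Theorem~\ref{th:main} shows that $\log_2\log_2(\vartheta/\eta)+O(1)$ calls of the solver give a vector with ILSE backward error $O(\eta)$. The only other possible outcome, which requires $d\neq0$, is a vector proving that $B$ is within $O(\eta)$ of losing row rank. The matrices passed to the solver are symmetric and essentially as sparse as \eqref{eq:aug}. As in \cite{DZ}, the backward error refers to the normal equations. The computed vector minimizes the perturbed problem whenever $q=0$ or the perturbed data satisfy \eqref{eq:cond}. We know of no earlier reduction of this kind that is free of assumptions on the conditioning of $A$, even for ordinary least squares.

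That a good scaling depends on the unknown solution goes back to Skeel \cite{Skeel}. Our main device is a small shift of the augmented matrix, after which the duality gap measures how badly the system is scaled. A search for a sign change of the gap then finds the scaling and restores the structure at the same time.

Section~\ref{sec:main} characterizes the backward error, describes the reduction and proves its stability. Section~\ref{sec:ex} contains the counterexample and three applications. Section~\ref{sec:con} discusses limitations.

\section{Main results}\label{sec:main}

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, ${}^\dagger$ denotes the Moore--Penrose inverse, and $N=m+n+k$. The case $k=0$ is included in the case $d=0$. We do not assume \eqref{eq:cond}. We do assume that $(b,d)\ne0$, since otherwise $y=0$ satisfies \eqref{eq:normal}, and that
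\begin{equation}\label{eq:norm}
\|M\|\le1,\qquad M=\begin{bmatrix}B\\ A\end{bmatrix}.
\end{equation}
Multiplying $(A,b)$ and $(B,d)$ by separate powers of two does not change the solution. In this way $\|A\|$ and $\|B\|$, or any convenient upper bounds for them, can be brought into $(1/4,1/2]$. An absolute bound on a perturbation of $M$ is then a relative bound for each of $A$ and $B$.

Let $S(y)$ be the set of all $(E,f,F,g)$ such that, for some $\xi$,
\[
(A+E)^\top\Sigma\bigl(b+f-(A+E)y\bigr)=(B+F)^\top\xi,\qquad (B+F)y=d+g .
\]
With the conventions $0/0=0$ and $t/0=\infty$ for $t>0$, the backward error is
\begin{equation}\label{eq:mu}
\mu(y)=\inf_{S(y)}\ \max\left\{\left\|\begin{bmatrix}F\\ E\end{bmatrix}\right\|_F,\ \frac{\|f\|}{\|b\|},\ \frac{\|g\|}{\|d\|}\right\}.
\end{equation}
Up to a factor $\sqrt3$, this is the backward error of \cite{DZ} with weights $\theta_1=1/\|b\|$, $\theta_2=1$, $\theta_3=1/\|d\|$.

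We work with \emph{tuples} $v=(\lambda,s,a,x)\in\R^k\times\R^m\times\R^m\times\R^n$, in which $a$ stands for an approximation to $Ax$. A tuple is \emph{admissible} if $\Sigma s+a=b$. To each tuple we attach
\[
w=\begin{bmatrix}\lambda\\ s\end{bmatrix},\qquad z=\begin{bmatrix}d\\ a\end{bmatrix},\qquad
\phi(v)=w^\top z,\qquad T(v)=\|\lambda\|\,\|d\|+\|s\|\,\|a\| .
\]
For an admissible tuple, $\phi$ is the duality gap: it is the dual value $\lambda^\top d+s^\top b-\frac12s^\top\Sigma s$ minus the primal value $\frac12(b-a)^\top\Sigma(b-a)$.

Our first theorem says that the backward error is small exactly when two residuals and this gap can be made small together. Its proof combines the projector construction of \cite{WKS} with the symmetric perturbation of \cite{BDV}.

\begin{theorem}\label{th:test}
Assume \eqref{eq:norm} and let $0<\epsilon\le1/4$.
\begin{itemize}
\item[\rm(a)] If an admissible tuple $v=(\lambda,s,a,y)$ satisfies
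\begin{equation}\label{eq:test}
\|My-z\|\le\epsilon\|y\|,\qquad \|M^\top w\|\le\epsilon\|w\|,\qquad |\phi(v)|\le\epsilon\,T(v),
\end{equation}
then there is $(E,f,F,0)\in S(y)$ with $(\|E\|_F^2+\|F\|_F^2)^{1/2}\le5\epsilon$ and $\|f\|\le\epsilon\|b\|$.
\item[\rm(b)] If $\mu(y)<\epsilon$, then some admissible tuple $(\lambda,s,a,y)$ satisfies \eqref{eq:test} with $\epsilon$ replaced by an absolute constant times $\epsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Write $\phi(v)=\zeta T(v)$ with $|\zeta|\le\epsilon$, and put
\[
\tilde\lambda=\lambda-\zeta\|\lambda\|\frac{d}{\|d\|},\qquad \tilde s=s-\zeta\|s\|\frac{a}{\|a\|},\qquad
\tilde w=\begin{bmatrix}\tilde\lambda\\ \tilde s\end{bmatrix}.
\]
Then $\tilde w^\top z=0$ and $\|\tilde w-w\|\le\epsilon\|w\|$, so $\|M^\top\tilde w\|\le2\epsilon\|w\|\le\frac83\epsilon\|\tilde w\|$. Define
\[
\tilde M=\begin{bmatrix}\tilde B\\ \tilde A\end{bmatrix}=(I-\tilde w\tilde w^\dagger)\bigl(M+(z-My)y^\dagger\bigr).
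\]
Note that $y=0$ forces $z=0$ in \eqref{eq:test}. Hence in all cases
\[
\tilde My=z,\qquad \tilde M^\top\tilde w=0,\qquad \|\tilde M\|\le1+\epsilon,\qquad
\|\tilde M-M\|_F^2\le\bigl(\tfrac83\epsilon\bigr)^2+\epsilon^2\le9\epsilon^2 .
\]

It remains to account for the change in $s$. Let $r=b-a=\Sigma s$ and $\delta=\tilde s-s$, so that $\|\delta\|\le\epsilon\|r\|$. The symmetric matrix $G=\delta r^\dagger+(\delta r^\dagger)^\top-(r^\dagger\delta)rr^\dagger$ satisfies $(\Sigma+G)r=\tilde s$ and $\|G\|_F\le\sqrt2\,\epsilon$. Define $P=(I+\Sigma G)^{1/2}$ by the binomial series. Every $\Sigma(\Sigma G)^j$ is symmetric, so $P^\top\Sigma=\Sigma P$. Therefore
\[
P^\top\Sigma P=\Sigma P^2=\Sigma+G,\qquad \|P-I\|_F\le1-(1-\sqrt2\,\epsilon)^{1/2}\le\epsilon .
\]
Take $(P\tilde A,Pb,\tilde B,d)$ as the perturbed data. Then $\tilde By=d$ and
\[
(P\tilde A)^\top\Sigma(Pb-P\tilde Ay)=\tilde A^\top(\Sigma+G)r=\tilde A^\top\tilde s=-\tilde B^\top\tilde\lambda .
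\]
The perturbation of $M$ has Frobenius norm at most $3\epsilon+\epsilon(1+\epsilon)\le5\epsilon$, and $\|Pb-b\|\le\epsilon\|b\|$.

(b) Take a perturbation in $S(y)$ of size at most $\epsilon$. Put $\tilde a=(A+E)y$, $\tilde s=\Sigma(b+f-\tilde a)$, $\tilde w=(-\xi;\tilde s)$ and $\tilde z=(d+g;\tilde a)$. Then
\[
\|My-\tilde z\|\le\epsilon\|y\|,\qquad \|M^\top\tilde w\|\le\epsilon\|\tilde w\|,\qquad \tilde w^\top\tilde z=0,\qquad \|\tilde z\|\le2\|y\| .
\]
Also $\|f\|\le\frac43\epsilon\|b+f\|\le\frac83\epsilon\max\{\|\tilde s\|,\|\tilde a\|\}$. Replace $\tilde a$ by $\tilde a-f$ if $\|\tilde a\|\ge\|\tilde s\|$, and otherwise replace $\tilde s$ by $\tilde s-\Sigma f$. Replace $d+g$ by $d$. The result is admissible, and each block has undergone a relative change of at most $\frac83\epsilon\le\frac23$. The claim follows.
\end{proof}

We now fix the model of computation. Arithmetic is binary floating point with unit roundoff $u$ and words of $L$ bits, and neither overflow nor underflow occurs. For each symmetric system $Kh=c$ that we pass to it, the \emph{solver} returns a floating point vector $h$ with
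\begin{equation}\label{eq:solver}
\|c-Kh\|\le\eta\,\bigl(\|K\|\,\|h\|+\|c\|\bigr),\qquad\mbox{where } Nu\le\eta\le\eta_0 .
\end{equation}
This says that the normwise backward error of $h$ is at most $\eta$ \cite[Theorem 7.1]{Higham}. Nothing else is assumed. In particular, the answers for two nearby systems may be unrelated.

Let $\tau$ be a power of two with $c_0\eta\le\tau<2c_0\eta$, and let $\eta_0=1/(64c_0)$, so that $\tau\le1/32$. Here $c_0\ge16$ is an absolute constant. All constants hidden in $O(\cdot)$ in the proofs of this section are absolute and \emph{independent of $c_0$}. We take $c_0$ so large that each of the finitely many terms $O(\eta)$ is below the fraction of $\tau$ required of it.

For a scaling parameter $\alpha>0$, put $\kappa=\max\{1,\alpha\}$ and
\[
\langle v,v'\rangle=\frac{w^\top w'}{\alpha^2}+x^\top x',\qquad |v|=\langle v,v\rangle^{1/2},\qquad \|v\|_*=|v|+\|a\|,\qquad
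R(v)=\begin{bmatrix}\tau w/\alpha+Mx-z\\ M^\top w/\alpha+\tau x\end{bmatrix}.
\]
We add the subscript $\alpha$ when two parameters are in use. The map $R$ is affine, and
\begin{equation}\label{eq:lip}
\|R(v)-R(v')\|\le2\|v-v'\|_* .
\end{equation}
An admissible tuple is \emph{$\delta$-accurate} if $\|R(v)\|\le\delta|v|$. For a $\tau/4$-accurate tuple, the first block of $R$ and admissibility give
\begin{equation}\label{eq:size}
\|z\|\le2|v|,\qquad \|v\|_*\le3|v|,\qquad \|b\|\le3\kappa|v|,\qquad T(v)\le\|w\|\,\|z\|\le2\alpha|v|^2 .
\end{equation}
In particular $|v|>0$.

The shift $\tau$ has the same sign in both blocks of $R$. It therefore acts like the shift in total least squares \cite{VHV}, and it does not regularize the problem. Its purpose is the following lemma.

\begin{lemma}\label{le:balance}
Let $v$ be $\tau/4$-accurate.
\begin{itemize}
\item[\rm(i)] If $\phi(v)\ge-\frac\tau8T(v)$, then $\|w\|\ge\alpha|v|/2$ and $\|M^\top w\|\le3\tau\|w\|$.
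\item[\rm(ii)] If $\phi(v)\le\frac\tau8T(v)$, then $\|x\|\ge|v|/2$ and $\|Mx-z\|\le3\tau\|x\|$.
\item[\rm(iii)] If $\phi(v)\le\frac\tau8T(v)$ and $\|s\|\le\tau|v|$, then the admissible tuple $(0,0,b,x)$ satisfies \eqref{eq:test} with $\epsilon=5\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
Multiply $R(v)$ on the left by $[\,w^\top/\alpha,\ -x^\top]$. The two terms containing $M$ cancel, and we obtain
\[
\left|\frac{\phi(v)}{\alpha}-\tau\left(\frac{\|w\|^2}{\alpha^2}-\|x\|^2\right)\right|\le|v|\,\|R(v)\|\le\frac\tau4|v|^2 .
\]
In case (i), \eqref{eq:size} gives $\phi(v)/\alpha\ge-\frac\tau4|v|^2$. Hence $\|w\|^2/\alpha^2-\|x\|^2\ge-\frac12|v|^2$, which means that $\|w\|\ge\alpha|v|/2$. The second block of $R$ then gives $\|M^\top w\|\le\frac54\tau\alpha|v|\le3\tau\|w\|$. In case (ii) we get $\|x\|\ge|v|/2$ in the same way, and the first block gives $\|Mx-z\|\le\frac54\tau|v|\le3\tau\|x\|$.

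In case (iii) we have in addition $\|b-a\|=\|s\|\le2\tau\|x\|$. This gives the first inequality of \eqref{eq:test} for $(0,0,b,x)$, and the other two are trivial.
\end{proof}

Thus, for an accurate tuple, the third test in \eqref{eq:test} implies the first two. Only one scalar equation is left to solve.

To produce admissible tuples in floating point arithmetic, we define the \emph{completion} of a floating point tuple. It is obtained by resetting $a=b-\Sigma s$ if $\alpha\le1$, and by resetting $s=\Sigma(b-a)$ if $\alpha>1$. The reset vector is understood exactly, and the computer holds it with componentwise relative error at most $u$. Completion moves a tuple by $\|\Sigma s+a-b\|/\kappa$ in the norm $\|\cdot\|_*$, and this quantity is $1$-Lipschitz in the same norm. So if $v$ is the completion of $\hat v$, then for every tuple $\bar v$
\begin{equation}\label{eq:complete}
\|v-\bar v\|_*\le2\|\hat v-\bar v\|_*+\|\Sigma\bar s+\bar a-b\|/\kappa .
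\end{equation}
A completed tuple is called \emph{positive} if the computed value of $\phi$ is nonnegative, and \emph{negative} otherwise. The standard error bound for inner products, together with $Nu\le\eta$, gives
\begin{equation}\label{eq:sign}
\phi(v)\ge-2\eta\,T(v)\ \mbox{ if $v$ is positive},\qquad \phi(v)\le2\eta\,T(v)\ \mbox{ if $v$ is negative}.
\end{equation}
Since $2\eta\le\tau/8$, these inequalities imply the sign hypotheses of Lemma~\ref{le:balance}.

\begin{lemma}\label{le:call}
For every floating point number $\alpha>0$, one call of the solver and $O(N)$ further operations give a completed tuple $v(\alpha)$ that is $O(\eta)$-accurate.
\end{lemma}

\begin{proof}
If $\alpha\le1$, pass to the solver the system
\begin{equation}\label{eq:K1}
\begin{bmatrix}\tau I&0&B\\0&\alpha\Sigma+\tau I&A\\B^\top&A^\top&\tau I\end{bmatrix}
\begin{bmatrix}\lambda/\alpha\\ s/\alpha\\ x\end{bmatrix}=\begin{bmatrix}d\\ b\\ 0\end{bmatrix}.
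\end{equation}
If $\alpha>1$, pass
\begin{equation}\label{eq:K2}
\begin{bmatrix}\tau I&0&0&B\\0&\tau I&-I&A\\0&-I&-\Sigma/\alpha&0\\B^\top&A^\top&0&\tau I\end{bmatrix}
\begin{bmatrix}\lambda/\alpha\\ s/\alpha\\ a\\ x\end{bmatrix}=\begin{bmatrix}d\\ 0\\ -\Sigma b/\alpha\\ 0\end{bmatrix}.
\end{equation}
Multiply the first two blocks of the answer $h$ by $\alpha$, and let $v=v(\alpha)$ be the completion of the result.

Both matrices are symmetric and have norm at most $4$. So \eqref{eq:solver} gives $\|c\|=O(\|h\|)$ and a residual of norm $O(\eta)\|h\|$. The rounding errors in the diagonal of $K$, in $c$, and in the multiplication by $\alpha$ add $O(u)\|h\|$. For \eqref{eq:K1} the residual is $R(v)$ and $\|h\|=O(|v|)$, which proves the claim.

For \eqref{eq:K2}, let $\hat v$ be the tuple before completion. Block rows one, two and four give $\|R(\hat v)\|=O(\eta)\|\hat v\|_*$. Block row three gives $\|v-\hat v\|_*=O(\eta)\|\hat v\|_*$. By \eqref{eq:lip}, $\|R(v)\|=O(\eta)\|v\|_*$. Finally $\|a\|\le2|v|+\|R(v)\|$, so $\|v\|_*=O(|v|)$.
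\end{proof}

The matrices in \eqref{eq:K1} and \eqref{eq:K2} may be numerically singular. Thus $v(\alpha)$ may jump as $\alpha$ varies, and the gap may never be small at any $v(\alpha)$. The next lemma interpolates across a jump.

\begin{lemma}\label{le:search}
Let $v_0$ and $v_1$ be completed $\tau/20$-accurate tuples, one positive and one negative, with
\begin{equation}\label{eq:angle}
\langle v_0,v_1\rangle\ge-\tfrac12|v_0|\,|v_1| .
\end{equation}
In $O(NL)$ operations one can compute a vector $y=\search(v_0,v_1)$ such that some admissible tuple $(\lambda,s,a,y)$ satisfies \eqref{eq:test} with $\epsilon=4\tau$.
\end{lemma}

\begin{proof}
Order the two tuples by their computed norms, so that $|v_0|\le2|v_1|$. For $0\le t\le1$ let
\[
\bar v_t=(1-t)v_0+tv_1,\qquad \nu_t=(1-t)|v_0|+t|v_1| .
\]
Condition \eqref{eq:angle} and the inequality $X^2-XY+Y^2\ge(X+Y)^2/4$ give $|\bar v_t|\ge\nu_t/2$. Since $R$ is affine, $\bar v_t$ is $\tau/10$-accurate. For a floating point number $t\in(0,1)$, let $v_t$ be the completion of the computed value of $\bar v_t$. By \eqref{eq:size} and \eqref{eq:complete},
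\[
\|v_t-\bar v_t\|_*=O(u)\,\nu_t .
\]

Let $t_0$ be the computed value of $\eta|v_0|/|v_1|$. If $v_0$ and $v_{t_0}$ have different signs, put $t=0$ and $t'=t_0$. Otherwise bisect $[t_0,1]$ at geometric means, keeping different signs at the two ends, until the ends $t<t'$ satisfy $t'\le(1+10\eta)t$. This takes $O(\log(1/\eta)+\log\log(1/t_0))=O(L)$ steps of cost $O(N)$. Let $y$ be the $x$-component of $v_t$.

In both cases $(t'-t)|v_1|=O(\eta)\nu_t$. Since $\|v_1-v_0\|_*\le9|v_1|$, every point of the segment from $v_t$ to $v_{t'}$ lies within $O(\eta)|\bar v_t|$ of $\bar v_t$ in the norm $\|\cdot\|_*$. These points are admissible, and by \eqref{eq:lip} they are $\tau/4$-accurate.

The closed sets $\{\phi\ge-2\eta T\}$ and $\{\phi\le2\eta T\}$ cover this segment, and by \eqref{eq:sign} each contains one of its ends. By connectedness they share a point $v^*=(\lambda^*,s^*,a^*,x^*)$ of the segment. Parts (i) and (ii) of Lemma~\ref{le:balance} show that $v^*$ satisfies \eqref{eq:test} with $\epsilon=3\tau$, and that $\|x^*\|\ge|v^*|/2$. Hence $\|y-x^*\|=O(\eta)\|x^*\|$. As $\phi$ and $T$ do not involve the $x$-component, the tuple $(\lambda^*,s^*,a^*,y)$ satisfies \eqref{eq:test} with $\epsilon=4\tau$.
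\end{proof}

We can now state the reduction. Its last step treats two tuples that point in opposite directions. The segment between them may suffer cancellation, so we search the rest of the line through them instead.

\begin{algorithm}\label{alg}
The data satisfy \eqref{eq:norm}, and $\vartheta$ is given by \eqref{eq:theta}.
\begin{enumerate}
\item Put $\alpha_+=\tau$ and $v_+=v(\alpha_+)$. If $v_+$ is negative, return its $x$-component as $y$.
\item Choose $\alpha_-\in[\vartheta/\tau,\,4\vartheta/\tau]$ and put $v_-=v(\alpha_-)$. If $v_-$ is positive, return $y=0$ when $d=0$, and return the component $\lambda$ of $v_-$ when $d\neq0$.
\item While $\alpha_+<0.99\,\alpha_-$, put $\alpha=(\alpha_+\alpha_-)^{1/2}$ and compute $v(\alpha)$. Let $(\alpha,v(\alpha))$ replace $(\alpha_+,v_+)$ if $v(\alpha)$ is positive, and $(\alpha_-,v_-)$ otherwise.
\item Fix $\alpha=\alpha_-$. If the computed value of $\langle v_+,v_-\rangle$ is nonnegative, return $y=\search(v_+,v_-)$.
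\item Otherwise choose a power of two $\Theta\ge\kappa^2/\eta^3$. Let $v'$ and $v''$ be the completions of $\Theta\fl(v_+-v_-)$ and $-\Theta\fl(v_+-v_-)$, respectively. If $v'$ is negative, return $y=\search(v_+,v')$. If $v''$ is positive, return $y=\search(v_-,v'')$. If neither holds, return the $x$-component of $v''$ as $y$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:main}
There are absolute constants $C$ and $\eta_0>0$ with the following property. Let $\|M\|\le1$ and $(b,d)\neq0$, let the solver satisfy \eqref{eq:solver}, and assume that no overflow or underflow occurs. Then Algorithm~\ref{alg} uses at most $\log_2\log_2(\vartheta/\eta)+O(1)$ calls of the solver and $O(NL)$ further operations in working precision. It returns one of the following:
\begin{itemize}
\item[\rm(A)] a vector $y$ for which there is $(E,f,F,0)\in S(y)$ with
\[
\left\|\begin{bmatrix}F\\ E\end{bmatrix}\right\|_F\le C\eta,\qquad \|f\|\le C\eta\|b\|,
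\]
so that $\mu(y)\le C\eta$;
\item[\rm(B)] a vector $\lambda\ne0$ with $\|B^\top\lambda\|\le C\eta\|\lambda\|$.
\end{itemize}
Outcome {\rm(B)} is possible only if $d\ne0$. In outcome {\rm(A)}, $y$ minimizes the perturbed problem if $q=0$, and it is the unique minimizer if the perturbed data satisfy \eqref{eq:cond}.
\end{theorem}

\begin{proof}
Initially $\log(\alpha_-/\alpha_+)\le\log(4\vartheta/\tau^2)$. Each pass of Step 3 halves this quantity, up to an error $O(u)$. This gives the number of calls, which is also $O(L)$. The operation count follows from Lemmas~\ref{le:call} and~\ref{le:search}.

We show that every returned $y$ is the $x$-component of an admissible tuple satisfying \eqref{eq:test} with $\epsilon=8\tau\le1/4$, and that a returned $\lambda$ is nonzero and satisfies $\|B^\top\lambda\|\le8\tau\|\lambda\|$. By Theorem~\ref{th:test}(a), this proves (A) and (B) with $C=80c_0$. The last sentence of the theorem holds because the perturbed objective is then convex, respectively strictly convex, on the feasible set.

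\emph{Return in Step 1.} Here $\|s\|\le\alpha_+|v_+|=\tau|v_+|$, and Lemma~\ref{le:balance}(iii) applies.

\emph{Return in Step 2.} Write $v_-=(\lambda,s,a,x)$. By Lemma~\ref{le:balance}(i) and \eqref{eq:size},
\[
w\neq0,\qquad \|M^\top w\|\le3\tau\|w\|,\qquad \|z\|\le4\|w\|/\alpha_-\le4\tau\|w\|/\vartheta .
\]
If $d=0$, consider the admissible tuple $(\lambda,\Sigma b,0,0)$. The first and third inequalities of \eqref{eq:test} are trivial for it. Its vector $w'=(\lambda;\Sigma b)$ satisfies $\|w'-w\|=\|a\|\le4\tau\|w\|$, so $\|M^\top w'\|\le7\tau\|w\|\le8\tau\|w'\|$. If $d\ne0$, then
\[
\|s\|\le\|b\|+\|a\|=(\vartheta-1)\|d\|+\|a\|\le\vartheta\|z\|\le4\tau\|w\| .
\]
Hence $\|\lambda\|\ge\frac78\|w\|>0$ and $\|B^\top\lambda\|\le7\tau\|w\|\le8\tau\|\lambda\|$.

\emph{The tuples after Step 3.} Let $\alpha=\alpha_-$ and $\gamma=\alpha_+/\alpha$, so that $0.99-O(u)\le\gamma\le1$. Let $R_1$ and $R_2$ be the two blocks of $R_{\alpha_+}(v_+)$. With $w$ and $x$ taken from $v_+$,
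\[
R_\alpha(v_+)=\begin{bmatrix}R_1\\ \gamma R_2\end{bmatrix}+(1-\gamma)\tau\begin{bmatrix}-w/\alpha_+\\ x\end{bmatrix},\qquad
|v_+|_\alpha\ge\gamma\,|v_+|_{\alpha_+}.
\]
Thus $v_+$ is $(\tau/99+O(\eta))$-accurate at $\alpha$. So both $v_+$ and $v_-$ are $\tau/80$-accurate at $\alpha$, which is fixed from now on.

\emph{Return in Step 4.} The inner product is computed with an error $O(\eta)|v_+||v_-|$. Hence \eqref{eq:angle} holds, and Lemma~\ref{le:search} applies.

\emph{Return in Step 5 after a search.} Now $\langle v_+,v_-\rangle\le O(\eta)|v_+||v_-|$. For $e=v_+-v_-$, this and \eqref{eq:size} give
\begin{equation}\label{eq:e}
|e|\ge\tfrac12\bigl(|v_+|+|v_-|\bigr),\qquad \|d\|\le4|e|,\qquad \|b\|\le6\kappa|e|,\qquad \|\fl(e)-e\|_*=O(u)|e| .
\end{equation}
The tuples $\pm\Theta e$ satisfy $\Sigma s+a=0$. By \eqref{eq:complete} and $\Theta\ge1/\eta$,
\[
\|v'-\Theta e\|_*=O(\eta)\,\Theta|e|,\qquad \|v''+\Theta e\|_*=O(\eta)\,\Theta|e| .
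\]
The linear part of $R$ maps $e$ to $R(v_+)-R(v_-)$, and its constant part has norm $\|d\|$. Therefore
\[
\|R(\pm\Theta e)\|\le\Theta\,\frac{\tau}{80}\bigl(|v_+|+|v_-|\bigr)+\|d\|\le\Bigl(\frac\tau{40}+4\eta\Bigr)\Theta|e| .
\]
By \eqref{eq:lip}, $v'$ and $v''$ are $\tau/20$-accurate. Moreover
\[
\langle v_+,e\rangle\ge-O(\eta)|v_+||e|,\qquad \langle v_-,-e\rangle\ge-O(\eta)|v_-||e| .
\]
So both pairs $(v_+,v')$ and $(v_-,v'')$ satisfy \eqref{eq:angle}, and Lemma~\ref{le:search} covers both searches.

\emph{Return in Step 5 without a search.} Here $v'$ is positive and $v:=v''=(\lambda,s,a,x)$ is negative. If $\|s\|\le\tau|v|$, then Lemma~\ref{le:balance}(iii) applies. So let $\|s\|>\tau|v|$. From $|v|\ge\Theta|e|/2$, \eqref{eq:e} and the choice of $\Theta$,
\begin{equation}\label{eq:tiny}
\kappa\bigl(\|b\|+\|d\|\bigr)=O(\eta^3)|v| .
\end{equation}
Consequently $\|a\|\ge\|s\|-\|b\|\ge\tau|v|/2$, and $T(v)\ge\|s\|\,\|a\|\ge\eta^2|v|^2$. Since $v'$ and $v$ are completions of opposite tuples,
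\[
v'=(-\lambda,\,-s,\,2b-a,\,-x)\ \mbox{ if }\alpha\le1,\qquad
v'=(-\lambda,\,2\Sigma b-s,\,-a,\,-x)\ \mbox{ if }\alpha>1 .
\]
Each of $\|\lambda\|$, $\|s\|$ and $\|a\|$ is at most $2\kappa|v|$. So \eqref{eq:tiny} yields
\[
|\phi(v')-\phi(v)|+|T(v')-T(v)|=O(\eta^3)|v|^2=O(\eta)\,T(v).
\]
Applying \eqref{eq:sign} to $v'$ and to $v$, we obtain $|\phi(v)|=O(\eta)T(v)\le\frac\tau8T(v)$. By parts (i) and (ii) of Lemma~\ref{le:balance}, $v$ satisfies \eqref{eq:test} with $\epsilon=3\tau$.
\end{proof}

For least squares, for ILS, and for homogeneous constraints, outcome (A) occurs for every input. In general it occurs whenever $B$ is farther than $C\eta$ from losing row rank. Outside the solver, the algorithm never uses $A$ or $B$. The number of calls is moderate: for $\tau=2^{-40}$ and $\vartheta\le10^3$ it is at most $15$.

\section{Examples and applications}\label{sec:ex}

We first show that the test on the duality gap cannot be omitted from \eqref{eq:test}, even when $q=0$.

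\begin{example}\label{ex:gap}
Let $0<\sigma\le1$, $0<\rho\le1/2$, $\Sigma=I_3$, $d=0$, and
\[
A=\frac14I_3,\qquad b=\frac14\begin{bmatrix}1\\-1\\1\end{bmatrix},\qquad
B=\frac14\begin{bmatrix}1&1&0\\1&1&\sigma\end{bmatrix}.
\]
These data satisfy \eqref{eq:cond} and \eqref{eq:norm}, and the solution is $x=(1,-1,0)^\top$. Take
\[
y=(1-\rho)x,\qquad s=\tfrac14(\rho,-\rho,1)^\top,\qquad \lambda=\tfrac1{4\sigma}(1,-1)^\top .
\]
The first two block equations of \eqref{eq:aug} hold exactly. For the third one we have, with absolute values taken entrywise,
\[
B^\top\lambda+A^\top s=\tfrac1{16}(\rho,-\rho,0)^\top,\qquad |B|^\top|\lambda|=\tfrac1{16}(2/\sigma,\,2/\sigma,\,1)^\top .
\]
By the Oettli--Prager theorem \cite[Theorem 7.3]{Higham}, the componentwise relative backward error of $(\lambda,s,y)$ for \eqref{eq:aug} is at most $\rho\sigma/2$. This quantity is unchanged by every diagonal scaling of the system.

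Now take a perturbation in $S(y)$ of size $\epsilon\le1/20$ in the sense of \eqref{eq:mu}. Then $g=0$, so $(B+F)y=0$. Multiplying the perturbed normal equation by $y^\top$ gives
\[
(Ay+Ey)^\top(s+f-Ey)=0 .
\]
We have $(Ay)^\top s=\rho(1-\rho)/8\ge\rho/16$. Also $\|Ay\|\le0.36$, $\|s\|\le0.31$, $\|Ey\|\le1.42\,\epsilon$ and $\|f-Ey\|\le1.85\,\epsilon$. So the remaining terms add up to at most $1.25\,\epsilon$ in absolute value, and
\[
\mu(y)\ge\rho/20 .
\]
The ILSE backward error thus exceeds the componentwise backward error of \eqref{eq:aug} by a factor of at least $1/(10\sigma)$, which is of the order of the condition number of $B$. In particular, the usual blockwise residual tests, such as \cite[(3.3)]{GMS}, do not bound $\mu$ independently of the conditioning.
\end{example}

We turn to applications of Theorem~\ref{th:main}. In a smoothing problem with the state equations as constraints, ordering the unknowns by time makes \eqref{eq:aug} banded. The bandwidth is proportional to the size of one time step. The next result gives backward stability at a cost linear in the number of steps, for any signature.

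\begin{corollary}
Let $\|M\|\le1$, and let an ordering be given in which the matrix in \eqref{eq:aug} has bandwidth $\beta\ge1$. If $N^{3/2}u$ is below an absolute constant, then the conclusions of Theorem~\ref{th:main} hold with $\eta=O(N^{3/2}u)$, at a total cost of $O(N\beta^2\log\log(\vartheta/u)+NL)$ operations.
\end{corollary}

\begin{proof}
The matrix in \eqref{eq:K1} has bandwidth $\beta$. The one in \eqref{eq:K2} has bandwidth at most $2\beta$ if each $a_i$ is placed directly after $s_i$. Solve these systems by Givens QR factorization and back substitution, after replacing any zero diagonal entry of the triangular factor by $u\max_{i,j}|K_{ij}|$. This costs $O(N\beta^2)$ operations. By \cite[Chapters 8 and 19]{Higham}, the answer solves a system in which each column of $K$, and the vector $c$, has undergone a relative change $O(Nu)$. Hence \eqref{eq:solver} holds with $\eta=O(N^{3/2}u)$.
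\end{proof}

Because Theorem~\ref{th:main} allows any signature and does not need \eqref{eq:cond}, it also applies to saddle point systems with an arbitrary symmetric leading block.

\begin{corollary}
Let $H=H^\top\in\R^{n\times n}$, $\|H\|\le1$, $\|B\|\le1/2$ and $b_0\in\R^n$. Let the solver satisfy \eqref{eq:solver} with $N=3n+k$, and define $\vartheta$ with $b_0$ in place of $b$. With $\log_2\log_2(\vartheta/\eta)+O(1)$ calls, one obtains either outcome {\rm(B)}, which requires $d\neq0$, or a vector $y$ such that, for some $\xi$,
\[
\begin{bmatrix}H+\Delta H&(B+F)^\top\\ B+F&0\end{bmatrix}\begin{bmatrix}y\\ \xi\end{bmatrix}
=\begin{bmatrix}b_0+\Delta b_0\\ d\end{bmatrix},
\]
where $\Delta H$ is symmetric, $\|\Delta H\|_F+\|F\|_F=O(\eta)$ and $\|\Delta b_0\|=O(\eta)\|b_0\|$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} with $p=q=n$ and
\[
A=\frac14\begin{bmatrix}I+H\\ I-H\end{bmatrix},\qquad b=\frac12\begin{bmatrix}b_0\\-b_0\end{bmatrix}.
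\]
Then $\|A\|\le1/2$, $4A^\top\Sigma A=H$ and $4A^\top\Sigma b=b_0$. The rounding errors in forming $A$ have Frobenius norm $O(\sqrt n\,u)$ and can be included in $E$. Put $H+\Delta H=4(A+E)^\top\Sigma(A+E)$ and $b_0+\Delta b_0=4(A+E)^\top\Sigma(b+f)$.
\end{proof}

The solver may also be iterative, with \eqref{eq:solver} as its stopping test. Building on \cite{DNR}, Derezi\'nski, Mahoney, Meyer and Musco \cite[Theorems 2.3 and 4.7]{DMMM} proved the following in exact arithmetic. For symmetric $K$ and $0<\eta<1$, a deterministic Krylov method finds $h$ with $\|c-Kh\|\le\eta\|K\|\,\|h\|$ from $O(1/\eta)$ products with $K$. A product with the matrix in \eqref{eq:K1} or \eqref{eq:K2} costs one product with $M$ and one with $M^\top$. Taking $\eta=\epsilon/C$ gives the next result.

\begin{corollary}\label{co:krylov}
Let $\|M\|\le1$ and $0<\epsilon\le\min\{1/4,\,C\eta_0\}$. In exact arithmetic, a deterministic method using $O(\epsilon^{-1}\log\log(\vartheta/\epsilon))$ products with $M$ and $M^\top$ returns either $y$ with $\mu(y)\le\epsilon$ or, only if $d\ne0$, a vector $\lambda\ne0$ with $\|B^\top\lambda\|\le\epsilon\|\lambda\|$.
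\end{corollary}

\begin{remark}
The second outcome cannot be removed from Corollary~\ref{co:krylov}; compare \cite[Theorem 2.2]{DMMM}. Take $A=0$, $k=n$ and $d\ne0$, and consider a deterministic method that returns $y$ after at most $n-2$ products with $B$ or $B^\top$. We answer its queries by building an isometry $Q$ from a subspace $U$ onto a subspace $V\subset d^\perp$, starting from $U=V=\{0\}$. For a query $Bx$, extend $Q$ so that $x\in U$, and answer $Qx$. For a query $B^\top x$, extend $Q$ so that the projection $x'$ of $x$ onto $d^\perp$ lies in $V$, and answer $Q^{-1}x'$. Each query adds at most one dimension. Finally extend $Q$ so that $y\in U$, and let $B$ equal $Q$ on $U$ and zero on $U^\perp$. All answers are consistent with this $B$, and $\|By-d\|^2=\|y\|^2+\|d\|^2$. This forces $\mu(y)\ge1/\sqrt2$.
\end{remark}

\section{Concluding Remarks}\label{sec:con}

We have shown that a small ILSE backward error is equivalent to two residual tests and one test on the duality gap. All three can be met with a doubly logarithmic number of calls of any backward stable symmetric linear solver, unless the constraints are inhomogeneous and numerically dependent. Only an absolute constant is lost in the backward error.

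The perturbations that we construct are small in norm but need not be sparse. For $q>0$ and data within $O(\eta)$ of violating \eqref{eq:cond}, the output is guaranteed only to be a stationary point of a nearby problem. We have not optimized the constants, and we report no numerical experiments. We do not know whether a bounded number of calls always suffices.

\end{document}
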